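# The limits of pooling sparse longitudinal data for peak and range features in individualized treatment regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment decisions often turn on nonlinear features of a patient's history, such as the worst level that symptoms reached or the extent of their swings. This history is usually recorded with error at a few irregular visits. Functional Q-learning constructs such features by pooling subjects, assuming that the latent trajectory is a Gaussian process. We determine what pooling can achieve without that assumption. In our model, $n$ trajectories are drawn from an arbitrary distribution on a Hölder ball of smoothness $s$. Each is measured at $m$ uniformly distributed times, with Gaussian error of known variance. For the peak and the range, we find the minimax risk of estimating the population mean of the feature, uniformly in $n$ and $m$, up to powers of $\log m$. The same rate is the minimax regret among regimes that threshold the latent feature, when outcomes and the feature's density are bounded and treatment probabilities are known and bounded away from zero. Pooling gains at most logarithmic factors over smoothing each subject separately until $\log n$ reaches $m^{1/(4s+2)}$. The risk then falls as a power of $\log n$ toward an identification limit of exact order $m^{-2s}$. This limit is the square of the worst-case error with which $m$ noise-free measurements determine one subject's feature. We obtain corresponding rates for the worst case over all features that are Lipschitz in the uniform norm, where the identification limit is $m^{-s}$.

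## 1 Introduction

An individualized treatment regime (ITR) recommends a treatment on the basis of patient information. Optimal ITRs can be estimated by regression (Murphy, 2003; Qian and Murphy, 2011) or by searching a class of interpretable rules (Zhang et al., 2012), and the information may include a densely observed curve (McKeague and Qian, 2014; Ciarleglio et al., 2015). Laber and Staicu (2018) addressed the common case in which the curve is seen only through sparse, noisy and irregular measurements. Their functional Q-learning algorithm uses the central idea of sparse functional data analysis: what cannot be learned from one subject can be learned by pooling many (Yao et al., 2005).

Laber and Staicu also argued that clinically useful features are often nonlinear, and one of their examples is the range of the latent trajectory. They construct such features by assuming that the trajectory is Gaussian, so that its law is determined by its mean and covariance. They give no rate for this construction. Without the Gaussian assumption it is unclear whether pooling helps, because an extreme depends on the whole path and no subject reveals more than $m$ points of it.

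We answer this question for arbitrary populations of $s$-Hölder trajectories, observed at uniform random times with Gaussian error of known variance. For the peak and the range there are three main results.

1. If $\log n\le m^\gamma$ for some fixed $\gamma<1/(6s+3)$, the minimax risk for the mean feature has exact order $n^{-1/2}+(\log m/m)^{s/(2s+1)}$. Smoothing each subject separately attains it.
2. For general $n$ and $m$, the minimax risk is given by an explicit formula, up to powers of $\log m$. It has four regimes when $s>1/2$ and three when $s\le1/2$.
3. With unlimited subjects, the mean feature is identified up to a worst-case error of exact order $m^{-2s}$.

Under the conditions of Section 2, the first two results also give the minimax regret among ITRs that threshold the latent feature. The last two have counterparts for the worst Lipschitz feature, which is harder to learn than the peak. The pooled estimator rests on a representation of the extremes of a curve through subsets of time that behave like sets of dimension one half.

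The benefits of pooling are well understood for means and covariances (Cai and Yuan, 2011; Zhang and Wang, 2016), and recently for functional linear regression and principal components (Yan and Yao, 2026a,b). Shirota (2026) studies replication and nonlinear latent covariances. For a single curve, Lepski et al. (1999) discuss the estimation of norms, including the supremum norm. For populations of scalar binomial parameters, Tian et al. (2017) and Vinayak et al. (2019) found a logarithmic gain from pooling followed by an identification limit. We know of no earlier minimax theory for path extremes in which both $n$ and $m$ vary.

Several of our tools come from other areas. Polynomial approximation, unbiased Hermite estimation and moment matching are used as in Lepski et al. (1999) and Cai and Low (2011); Polyanskiy and Wu (2019) explain the underlying duality. Linial and Nisan (1990) showed that intersections of about $\sqrt N$ events approximately determine the probability of a union of $N$ events; see also Bogdanov et al. (2016). Our identification theorem is a continuous counterpart of that fact, and its exponent also occurs in the quantum complexity of maximizing a Hölder function (Novak, 2001). The random walk argument adapts quantum walk search (Szegedy, 2004; Belovs, 2013). The lower bounds adapt the weights of Špalek (2008) and the composition method used by Sherstov (2013) and Bun and Thaler (2015).

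Section 2 gives the model and the estimands. Section 3 describes the estimators and states the results. Section 4 discusses their scope. Proofs are in the Supplemental Material, which follows the references.

## 2 Latent features and threshold regimes

The data are $n$ independent copies of $(O,A,Y)$. Here $O=\{(T_j,W_j)\}_{j=1}^m$ is the pre-treatment record, with visits listed in random order, $A\in\{-1,1\}$ is the treatment, and $Y$ is an outcome for which larger values are better. The measurements are
$$W_j=Z(T_j)+\xi_j,$$
where $Z$ is the latent trajectory. Write $Y^*(a)$ for the potential outcome under treatment $a$ and $\mathbb P_n$ for the empirical measure.

Fix $s,B>0$ and put $r=\lceil s\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,r$ are bounded by $B$ and which satisfy $|z^{(r)}(t)-z^{(r)}(t')|\le B|t-t'|^{s-r}$. We assume:

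(A1) $Z\in\mathcal H$ with probability one;

(A2) the $T_j$ are uniform on $[0,1]$, the $\xi_j$ are standard normal, and all are independent of each other and of $\{Z,Y^*(-1),Y^*(1)\}$;

(A3) $Y=Y^*(A)$ and $|Y^*(a)|\le1$, and given $O$ the treatment is drawn independently of $\{Z,Y^*(-1),Y^*(1)\}$ with known probabilities $e(a\mid O)\ge e_0>0$.

Any known error variance reduces to (A2) by rescaling. The joint law of the trajectory and the potential outcomes is otherwise unrestricted.

A *feature* is a functional $g$ on bounded functions with $g(0)=0$ and $|g(z)-g(z')|\le2\|z-z'\|_\infty$. Our main examples are the *peak* $\sup z$ and the *range* $\sup z-\inf z$. We consider three targets.

The first is the population mean, with minimax risk
$$\mathcal E_g(n,m)=\inf_{\widehat\mu}\sup\ \mathbb E\,|\widehat\mu-\mathbb Eg(Z)|.$$
The supremum is over laws satisfying (A1)–(A3).

The second is the constructed feature $\mathbb E\{g(Z)\mid O\}$, which is the regressor in nonlinear functional Q-learning. Let $\mathcal C_g(n,m)$ be the minimax expected absolute error in estimating it at the record of an independent new subject.

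The third is an interpretable regime. The threshold regime $\pi_{y,a}$ assigns treatment $a$ if $g(Z)>y$ and $-a$ otherwise. Such a regime states a finding about the true trajectory, and it can be applied to patients who are monitored closely. Its value is $V(\pi)=\mathbb EY^*\{\pi(Z)\}$. For this target we add:

(A4) $g(Z)$ has a density bounded by $B'$, a fixed constant that is sufficiently large in terms of $s$ and $B$.

The minimax regret is
$$\mathcal R_g(n,m)=\inf_{\widehat y,\widehat a}\sup\ \mathbb E\Big\{\sup_{y,a}V(\pi_{y,a})-V(\pi_{\widehat y,\widehat a})\Big\},$$
where the supremum is over laws satisfying (A1)–(A4), and is zero if there are none.

Throughout, $n,m\ge3$, $L=\log n$ and $\ell=\log m$. Positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $s,B,B',e_0$, and on $\gamma$ where it appears.

## 3 Feature construction without a model for the latent process

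### 3.1 Subject-by-subject construction

A *cell* of level $j$ is a dyadic interval of length $2^{-j}$. Place $r+1$ equally spaced interior *nodes* in each cell $I$. Let $\Pi_Iz$ be the polynomial of degree at most $r$ that interpolates $z$ at these nodes. For a node $t$ of $I$, let $\varphi_{I,t}$ vanish outside $I$, be a polynomial of degree at most $r$ on $I$, and satisfy $|I|^{-1}\int\varphi_{I,t}\,p=p(t)$ for all such polynomials $p$.

Given $N=2^{j_0}$ and $\epsilon\in(0,1)$, put $m'=\lfloor m/2\rfloor$ and $\mathcal G=\epsilon\mathbb Z\cap[-2B-2,2B+2]$. The plug-in algorithm is as follows.

(F1) For each subject and each node $t$ of a level-$j_0$ cell $I$, compute $(N/m')\sum_{j\le m'}\varphi_{I,t}(T_j)W_j$ and clip it to $[-B,B]$. Let $\widehat z$ interpolate these values cell by cell.

(F2) For $y\in\mathcal G$, form the score $\psi_y(O)=1\{g(\widehat z)>y\}$.

(F3) Set
$$\widehat\mu=\min\mathcal G+\epsilon\sum_{y\in\mathcal G}\mathbb P_n\psi_y,\qquad \widehat\Gamma(y)=\mathbb P_n\Big\{\frac{AY}{e(A\mid O)}(2\psi_y-1)\Big\},$$
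and choose $(\widehat y,\widehat a)$ to maximize $a\widehat\Gamma(y)$.

Step (F1) uses no information from other subjects. The algorithm is nevertheless optimal over a very wide range of sample sizes.

**Theorem 3.1.** *Let $g$ be the peak or the range, and fix $0<\gamma<1/(6s+3)$. If $\log n\le m^\gamma$, then*
$$\mathcal E_g(n,m)\asymp\mathcal R_g(n,m)\asymp n^{-1/2}+\Big(\frac{\log m}{m}\Big)^{s/(2s+1)},\qquad \mathcal C_g(n,m)\asymp\Big(\frac{\log m}{m}\Big)^{s/(2s+1)}.$$
*The upper bounds hold for every feature and all $n,m$. They are attained by (F1)–(F3) and by $g(\widehat z)$, respectively, with $N\asymp(m/\ell)^{1/(2s+1)}$ and $\epsilon=(\ell/m)^{s/(2s+1)}$.*

**Corollary 3.2.** *Let $g$ be the peak or the range, and let $m=m_n$. Each of $\mathcal E_g$ and $\mathcal R_g$ is $O(n^{-1/2})$ if and only if $n^{1+1/(2s)}=O(m/\log m)$.*

By comparison, the entire mean function is estimable at the rate $n^{-1/2}$ once $m$ is of order $n^{1/(2s)}$ (Cai and Yuan, 2011).

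### 3.2 Pooled construction

To improve on (F2), we use scores with smaller bias and much larger variance, and average out the variance across subjects. The logarithm of the variance grows with the number of cells that a score examines jointly, and with the relative precision it needs in each. We must therefore detect an exceedance anywhere while examining few cells at every scale at once.

**Lemma 3.3.** *Let $J\ge1$ and $0<\eta<1/2$, and put $\Lambda=C_0J\log(1/\eta)$ for a suitable absolute constant $C_0$. Call the cells of level $J$ leaves. Call a set $S$ of leaves thin if, for every $j\le J$, it meets at most $\Lambda2^{j/2}$ cells of level $j$. There are real weights $\omega_S$, indexed by thin sets, such that $\sum_S|\omega_S|\le\exp(\Lambda2^{J/2})$ and*
$$\Big|\sum_S\omega_S\,1\{S\cap\mathcal M=\emptyset\}-1\{\mathcal M=\emptyset\}\Big|\le\eta$$
*for every set $\mathcal M$ of leaves.*

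The pooled algorithm, specified fully in Section S.3, is as follows.

(PF1) Apply (F1), and expand $Z-\widehat z$ in local interpolation coefficients.

(PF2) Approximate the indicator that the feature exceeds $y$ by a sum of functions of these coefficients. For the peak and the range, Lemma 3.3 lets each term involve only a thin set.

(PF3) Smooth each term with a polynomial kernel, and estimate the smoothed term without bias from the visits not used in (F1). Let $\psi_y$ be the sum of these estimates, and apply (F3).

For $\beta\in\{1/2,1\}$, define
$$u_\beta=\begin{cases}L^{-s/\beta},&s\le\beta,\\ L^{-1}\min(1,L/m)^{(s-\beta)/(2s+1-\beta)},&s>\beta,\end{cases}$$
$$\rho_\beta(n,m)=n^{-1/2}+m^{-s/\beta}+\min\{m^{-s/(2s+1)},\,u_\beta\}.$$

**Theorem 3.4.** *Let $s>0$ and $n,m\ge3$.*

*(i) If $g$ is the peak or the range, then both $\mathcal E_g(n,m)$ and $\mathcal R_g(n,m)$ lie between*
$$c(\log m)^{-3}\rho_{1/2}(n,m)\quad\text{and}\quad C(\log m)^{C}\rho_{1/2}(n,m).$$

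*(ii) The suprema of $\mathcal E_g(n,m)$ and of $\mathcal R_g(n,m)$ over all features satisfy the same bounds with $\rho_1$ in place of $\rho_{1/2}$.*

The logarithmic factors do not involve $n$, so the dependence on $\log n$ is not lost in them. In part (ii), the least favorable feature may depend on $n$ and $m$. Table 1 displays part (i) for $s>1/2$. For $s\le1/2$, the two middle rows are replaced by the rate $(\log n)^{-2s}$, and the last row begins at $\log n=m$.

| Size of $\log n$ | Minimax risk and regret |
|---|---|
| at most $m^{1/(4s+2)}$ | $n^{-1/2}+m^{-s/(2s+1)}$ |
| from $m^{1/(4s+2)}$ to $m$ | $m^{-(2s-1)/(4s+1)}(\log n)^{-(2s+2)/(4s+1)}$ |
| from $m$ to $m^{2s}$ | $1/\log n$ |
| at least $m^{2s}$ | $m^{-2s}$ |

Table 1: Rates for the peak and the range when $s>1/2$, up to powers of $\log m$.

### 3.3 Identification

The last row of Table 1 reflects a failure of identification, whose order we can find exactly. Let $w_g(m)$ be the supremum of $|\mathbb E_Pg(Z)-\mathbb E_{P'}g(Z)|$ over pairs of laws $P,P'$ on $\mathcal H$ that give the record $O$ the same distribution under (A2).

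**Theorem 3.5.** *If $g$ is the peak or the range, then $w_g(m)\asymp m^{-2s}$. Over all features, $\sup_gw_g(m)\asymp m^{-s}$.*

*Remark 3.6.* The rate $m^{-2s}$ requires visit times that vary across subjects. If everyone is measured on the same $m$ points, a bump of height $cm^{-s}$ can be hidden in a gap between them. Irregular timing thus doubles the identification exponent. Removing the measurement error brings no further gain, because the populations in our lower bound have identical $m$-point marginals.

*Remark 3.7.* A feature can also be the outcome, as when a two-arm trial compares peak post-treatment toxicity. With $n$ subjects per arm, the minimax regret of choosing an arm obeys the bounds for $\mathcal E_g$ in Theorems 3.1 and 3.4. For the upper bounds, estimate both means. For the lower bounds, exchange the two least favorable populations between the arms.

## 4 Discussion

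We have quantified what pooling contributes to the construction of peak and range features when trajectories are assumed only to be smooth. If $n$ is polynomial in $m$, it does not improve the order of the error left by individual smoothing. In such studies, any better guarantee for nonlinear functional Q-learning must come from its modeling assumptions. The distribution of the records does contain much more information, but Theorem 3.4 shows that a polynomial gain in $m$ requires a sample size exponential in a power of $m$.

The results have limits. The pooled estimator establishes attainability and is not proposed for routine use. It requires the smoothness class, the error variance and the visit distribution to be known. We have not determined the exact power of $\log m$ in Theorem 3.4. The regret bounds concern rules based on the latent feature, with an unrestricted outcome regression; they do not cover rules based directly on the record, or parametric outcome models. Derivative features such as $\int|Z'|$ are not Lipschitz in the uniform norm and need a separate analysis. It would also be useful to find conditions weaker than Gaussianity under which pooling helps at realistic sample sizes.

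## Supplemental Material

Write $\mathbb E_z$ for expectation given $Z=z$. All the risks are bounded, so in proving upper bounds we may take $m$ large.

We use three standard facts. First, Taylor's theorem gives a constant $C_1$ such that, for $z\in\mathcal H$,
$$\sup_I|z-\Pi_Iz|\le C_1|I|^s,\qquad \Big||I|^{-1}\!\int\varphi_{I,t}z-z(t)\Big|\le C_1|I|^s.\tag{1}$$
Second, Bernstein's inequality states that if $p$ has degree at most $k$ and $|p|\le1$ on $[-1,1]$, then for complex $x$,
$$|p(x)|\le\big(|x|+\sqrt{1+|x|^2}\big)^k\le\min\{e^{k|x|},(1+2|x|)^k\}.\tag{2}$$
Third, the Fejér function $f_b(u)=[\sin(bu/2)/\{b\sin(u/2)\}]^2$ is a polynomial of degree $b-1$ in $\cos u$, with $f_b(0)=1$ and
$$f_b(u)\le\min\{1,(b\sin(u/2))^{-2}\},\qquad f_b(u)\ge4/\pi^2\ \text{ for }|u|\le\pi/b.\tag{3}$$

### S.1 The plug-in algorithm

**Lemma S.1.** *Let $z\in\mathcal H$ and $0<x\le1$, and fix $f$ cells of level $j_0$. Given $Z=z$, the probability that each of them has a node with $|\widehat z(t)-z(t)|>C_1N^{-s}+x$ is at most $\{(2r+2)e^{-cmx^2/N}\}^f$.*

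*Proof.* Choose a node and a sign in each cell; there are $(2r+2)^f$ choices. Put $X_j=\sum_I\pm\varphi_{I,t}(T_j)W_j$. Then $|X_j|\le C|W_j|$, and $X_j=0$ unless $T_j$ falls in a set of length $f/N$. Hence, for $0\le u\le1$ and some $C\ge1$,
$$\mathbb E_ze^{uX_j}\le1+u\mathbb E_zX_j+u^2\mathbb E_z(X_j^2e^{|X_j|})\le\exp(u\mathbb E_zX_j+Cu^2f/N).$$
Clipping cannot increase an error. So by (1), the event in question implies $\sum_{j\le m'}(X_j-\mathbb E_zX_j)>m'fx/N$ for one of the choices. Apply Chernoff's bound with $u=x/(2C)$. ∎

**Lemma S.2.** *Suppose that $\epsilon'\ge\epsilon$ and that, for all $z\in\mathcal H$ and $y\in\mathcal G$,*
$$1\{g(z)>y+\epsilon'\}-\epsilon'\le\mathbb E_z\psi_y\le1\{g(z)>y-\epsilon'\}+\epsilon'.\tag{4}$$
*Suppose also that $\mathbb E\max_y|(\mathbb P_n-\mathbb E)(H\psi_y)|\le\zeta$ for $H=1$ and for $H=AY/e(A\mid O)$. Then the risk of $\widehat\mu$ in (F3) is at most $C(\epsilon'+\zeta+n^{-1/2})$. Under (A4), so is the regret.*

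*Proof.* We have $|g(z)|\le2B$ and $\epsilon|\mathcal G|\le C$. Summing (4) shows that $\min\mathcal G+\epsilon\sum_y\mathbb E_z\psi_y$ is within $C\epsilon'$ of $g(z)$. This proves the first claim.

For the second, put
$$\Gamma(y)=\mathbb E\big[\{Y^*(1)-Y^*(-1)\}(2\cdot1\{g(Z)>y\}-1)\big].$$
Then $V(\pi_{y,a})$ equals a constant plus $a\Gamma(y)/2$. By (A4), $\Gamma$ is Lipschitz, and it is constant on each side of $[-2B,2B]$. Restricting $y$ to $\mathcal G$ therefore costs at most $C\epsilon$. By (A2) and (A3), $\mathbb E\widehat\Gamma(y)$ is obtained from $\Gamma(y)$ by replacing the indicator with $\mathbb E_Z\psi_y$. By (4) and (A4), this changes it by at most $C\epsilon'$. Thus $\mathbb E\max_{\mathcal G}|\widehat\Gamma-\Gamma|\le C(\epsilon'+\zeta+n^{-1/2})$. ∎

*Proof of the upper bounds in Theorem 3.1.* Apply Lemma S.1 with $f=1$ and $x=C(N\ell/m)^{1/2}$, and take a union bound over cells. This gives $\|\widehat z-z\|_\infty\le C\epsilon$ with probability at least $1-1/m$. Hence (4) holds with $\epsilon'=C\epsilon$. The events $\{g(\widehat z)>y\}$ are nested, so the maximal inequality for VC classes gives $\zeta\le Cn^{-1/2}$. Lemma S.2 now bounds $\mathcal E_g$ and $\mathcal R_g$. Finally, $\widehat z$ is bounded, and Jensen's inequality gives
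$$\mathbb E\big|g(\widehat z)-\mathbb E\{g(Z)\mid O\}\big|\le\mathbb E|g(\widehat z)-g(Z)|\le C\epsilon.\qquad∎$$

### S.2 Proof of Lemma 3.3

Start from the binary tree of cells of levels $0,\dots,J$. Replace the edge from each level-$j$ cell to its parent by a path of $l_j=\lceil2^{(J-j)/2}\rceil$ edges, each of conductance $2^{-j/2}$. The total conductance is $\sum_j2^{j/2}l_j\le2J2^{J/2}$. The resistance between any two vertices is at most $2\sum_j2^{j/2}l_j\le4J2^{J/2}$.

For the random walk on a network, the expected commute time between two vertices is twice the total conductance times their effective resistance (Chandra et al., 1996). All expected hitting times are therefore at most $16J^22^J$. Let $q_k(\mathcal M)$ be the probability that the stationary walk avoids $\mathcal M$ at times $0,\dots,k$, and put $\tau=32J^22^J\lceil\log_2(2/\eta)\rceil$. Markov's inequality and the Markov property give $q_\tau(\mathcal M)\le\eta/2$ for $\mathcal M\ne\emptyset$. Also $q_\tau(\emptyset)=1$.

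The transition operator of the walk killed on $\mathcal M$ is a self-adjoint contraction with respect to the stationary law. Hence $q_k(\mathcal M)=\int x^k\,d\sigma_{\mathcal M}(x)$ for a subprobability measure $\sigma_{\mathcal M}$ on $[-1,1]$.

Let $X$ be a sum of $\tau$ independent random signs, and let $\mathsf T_k$ denote the Chebyshev polynomials. Substituting $x=\cos u$ shows that $x^\tau=\mathbb E\,\mathsf T_{|X|}(x)$ (Carne, 1985). Discard the terms with $|X|>d$, where
$$d=\big\lceil\{2\tau\log(4/\eta)\}^{1/2}\big\rceil\le CJ2^{J/2}\log(1/\eta).$$
By Hoeffding's inequality, the remaining polynomial $\sum_{k\le d}a_kx^k$ is within $\eta/2$ of $x^\tau$ on $[-1,1]$. The Chebyshev recursion gives $\sum_k|a_k|\le3^d$. Consequently,
$$\Big|\sum_{k\le d}a_kq_k(\mathcal M)-1\{\mathcal M=\emptyset\}\Big|\le\eta.$$

Define $\omega_S=\sum_{k\le d}a_k\Pr(\text{the set of leaves visited by time }k\text{ is }S)$. To move between leaves lying in different level-$j$ cells, the walk needs at least $l_j$ steps. So every $S$ with $\omega_S\ne0$ meets at most $1+d/l_j\le\Lambda2^{j/2}$ such cells. ∎

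### S.3 The pooled scores

**Proposition S.3.** *Let $\beta=1/2$ if $g$ is the peak or the range, or let $\beta=1$ for any feature. Let $m$ be large, $m^{-2s}\le\epsilon<1$, and $N=2^{j_0}\le\epsilon^{-1/s}$. Suppose, for a sufficiently large $C$, that*

*(a) $C\ell^2\epsilon^{-\beta/s}\le m$;*

*(b) either $N=1$ or $C\ell^2N^{s+1}\le m\epsilon$.*

*Then there are scores that satisfy (4) with $\epsilon'=C\ell\epsilon$ and*
$$\log\mathbb E_z\psi_y^2\le C\ell^5\big(N^{\beta-s}/\epsilon+\epsilon^{-\beta/s}\big)\qquad(z\in\mathcal H).\tag{5}$$

*Proof.* Let $J$ be the least integer with $2^{-Js}\le\epsilon$, and put $\eta=m^{-6s-3}$. Then $j_0\le J$, $2^J\le2m^2$, and $\Lambda\le C\ell^2$ in Lemma 3.3. Steps 1–4 are conditional on the first $m'$ visits, and hence on $\widehat z$.

*Step 1: coefficients.* An index $\lambda=(I,t)$ consists of a cell of level $j\in[j_0,J]$ and one of its nodes. Put
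$$\theta_\lambda=z(t)-\widehat z(t)\quad(j=j_0),\qquad\theta_\lambda=z(t)-\Pi_{I'}z(t)\quad(j>j_0),$$
where $I'$ is the parent of $I$. Let $\delta_j=C_22^{-js}$, with $C_2\ge\max\{4B,\,2^{s+1}(C_1+1)\}$. Then $\delta_j\ge2\epsilon$, and $|\theta_\lambda|\le\delta_j/2$ for $j>j_0$. Say that a level-$j_0$ cell *fails* if one of its coefficients exceeds $\delta_{j_0}/2$ in absolute value. These coefficients are always bounded by $2B$, so no cell fails if $N=1$.

For a vector $v$ with $|v_\lambda|\le\delta_j$, define a function $z_v$ as follows. On each leaf, it is $\widehat z$ plus the sum, over the cells $I$ of levels $j_0,\dots,J$ containing that leaf, of the polynomial taking the values $v_{(I,t)}$ at the nodes of $I$. For $v=\theta$ this formula telescopes to the interpolant of $z$ on the leaf. Hence
$$\|z_v\|_\infty\le C,\qquad\|z_v-z\|_\infty\le C\ell\big(\epsilon+\max_\lambda|v_\lambda-\theta_\lambda|\big).\tag{6}$$

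*Step 2: thin representation.* For a set $S$ of leaves, let $D(S)$ be the set of indices whose cells meet $S$. We claim that there are functions $\widetilde g$ and $F=\sum_SF_S$ of $v$ such that $F_S$ depends only on the coordinates in $D(S)$, each $S$ meets at most $\Lambda2^{\beta j}$ cells of level $j$, and
$$|\widetilde g(v)-g(z_v)|\le2\epsilon,\qquad|F(v)-1\{\widetilde g(v)>y\}|\le\epsilon/2,\qquad\sum_S\sup|F_S|\le e^{C\ell^2\epsilon^{-\beta/s}}.\tag{7}$$

For $\beta=1$, take $\widetilde g(v)=g(z_v)$, let $F$ be the indicator itself, and let $S$ contain all leaves.

For the peak and the range, round $\sup z_v$ and $\sup(-z_v)$ up to $\epsilon\mathbb Z$, and compute $\widetilde g$ from the rounded pair. This pair has $O(\epsilon^{-2})$ possible values. The indicator of each value is an alternating sum of four indicators $1\{-y_2\le z_v\le y_1\text{ on }[0,1]\}$. Each of these equals $1\{\mathcal M=\emptyset\}$, where $\mathcal M$ is the set of leaves on which $z_v$ exits $[-y_2,y_1]$. Whether $S\cap\mathcal M$ is empty depends only on the coordinates in $D(S)$. Applying Lemma 3.3 to each indicator proves the claim, because $C\epsilon^{-2}\eta\le\epsilon/2$.

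*Step 3: polynomial kernels.* Let $\kappa_j$ be the probability density on the circle proportional to $f_b^q$, where $b=\lceil10\delta_j/\epsilon\rceil$ and $q=\lceil\log_2(1/\eta)\rceil$. Its degree is $K_j\le C\ell\delta_j/\epsilon$. By (3), its mass outside $[-\epsilon/\delta_j,\epsilon/\delta_j]$ is at most
$$\frac{\int_{\epsilon/\delta_j}^\infty\{\pi/(bu)\}^{2q}\,du}{(\pi/b)(2/\pi)^{2q}}\le\frac\pi2\Big(\frac{\pi^2}{20}\Big)^{2q-1}\le\eta.$$

For $u\in[0,\pi]$ and $x=\delta_j\cos\phi$, put $p_j(u,x)=\kappa_j(u-\phi)+\kappa_j(u+\phi)$. This is a polynomial in $x$ of degree at most $K_j$, so it is defined for all complex $x$, and $\int_0^\pi p_j(u,x)\,du=1$ identically. For real $|x|\le\delta_j$ it is a probability density in $u$, under which $|\delta_j\cos u-x|\le\epsilon$ except with probability $\eta$. Since $\kappa_j\le CK_j$, inequality (2) gives
$$|p_j(u,x)|\le\{m^C(1+|x|)\}^{K_j}.\tag{8}$$

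*Step 4: unbiased estimation.* Each coefficient has the form $\theta_\lambda=b_0+\sum_ib_iz(t_i)$, with at most $r+2$ nodes and bounded, known $b_i$. By (a), $(r+2)|D(S)|\le m/2$. For each $S$ separately, we can therefore assign distinct visits after the first $m'$ to all the nodes of all the coefficients in $D(S)$.

Denote the visits assigned to $\lambda$ by $(T_i,W_i)$. Put $X=b_0+\sum_ib_iW_i$ and $\sigma^2=\sum_{i\ge1}b_i^2$. With $h=m^{-C}$ and an auxiliary standard normal variable $\xi'$, define
$$\widehat p_\lambda(u)=\Big[\prod_i\frac{1\{t_i\le T_i\le t_i+h\}}h\Big]\ \mathbb E_{\xi'}\,p_j(u,X+\mathrm i\sigma\xi').$$
This is real. For independent standard normal variables, $\mathbb E(\xi+\mathrm i\xi')^k=0$ for all $k\ge1$. It follows that
$$\bar p_\lambda(u):=\mathbb E_z\widehat p_\lambda(u)=\mathbb E\,p_j(u,\theta'_\lambda),$$
where $\theta'_\lambda$ is obtained by moving each $t_i$ to a uniform point of $[t_i,t_i+h]$. Choose the exponent in $h$ so that these windows lie in $[0,1]$ and $|\theta'_\lambda-\theta_\lambda|\le\epsilon$.

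Writing $v_\lambda=\delta_j\cos u_\lambda$, set
$$\psi_y=\sum_S\int F_S(v)\prod_{\lambda\in D(S)}\widehat p_\lambda(u_\lambda)\,du_\lambda.$$
Within each term the factors are independent, and every $\bar p_\lambda$ integrates to one. Therefore
$$\mathbb E_z(\psi_y\mid\widehat z)=\int F(v)\prod_{\text{all }\lambda}\bar p_\lambda(u_\lambda)\,du_\lambda.\tag{9}$$

By (8), the Gaussian moment bounds and $K_j\le m^C$, the $L^2$ norm of $\int|\widehat p_\lambda|\,du$ is at most $m^{CK_j}$. Moreover,
$$\sum_{\lambda\in D(S)}K_j\le C\ell^3\sum_{j=j_0}^J\frac{2^{(\beta-s)j}}\epsilon\le C\ell^4\big(N^{\beta-s}/\epsilon+\epsilon^{-\beta/s}\big).$$
Independence, Minkowski's inequality and (7) now give (5).

*Step 5: bias.* Suppose first that no cell fails. Then the product in (9) is a probability density, under which $\max_\lambda|v_\lambda-\theta_\lambda|\le2\epsilon$ except with probability $C2^J\eta$. By (6) and (7), the conditional mean (9) satisfies (4) with $\epsilon'=C\ell\epsilon$.

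Now suppose that $f\ge1$ cells fail. Only the factors belonging to the failed level-$j_0$ cells can have $L^1$ norm greater than one. By (8) and $|F|\le2$, the absolute value of (9) is at most $2\Theta^f$, where $\log\Theta=C\ell^2N^{-s}/\epsilon$. Put $q_0=(2r+2)\exp(-cmN^{-2s-1})$. Summing Lemma S.1, with $x=N^{-s}$, over the possible sets of failed cells gives
$$\mathbb E_z\big(\Theta^f1\{f\ge1\}\big)\le(1+\Theta q_0)^N-1.$$
By (b) and $N^{-s}\ge\epsilon$, we have $N\Theta q_0\le\eta$. Failures therefore change the mean of $\psi_y$ by $O(\eta)$, and (4) follows. ∎

*Proof of the upper bounds in Theorem 3.4.* Put $\epsilon=\ell^{C_3}(u_\beta+m^{-s/\beta})$ with $C_3$ large. If $\epsilon\ge m^{-s/(2s+1)}$, then $m^{-s/(2s+1)}\le\ell^{C_3}\rho_\beta$, and the plug-in bound suffices.

Otherwise $u_\beta<m^{-s/(2s+1)}$. The function $u_\beta$ decreases in $L$ and equals $m^{-s/(2s+1)}$ at $L_0=m^{\beta/(2s+1)}$, so $L>L_0$. If $s\le\beta$, take $N=1$. If $s>\beta$, let $N$ be the largest power of two not exceeding
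$$N_*=\max\{1,(m/L)^{1/(2s+1-\beta)}\}.\tag{10}$$
In the latter case $u_\beta=N_*^{\beta-s}/L$, and $u_\beta=N_*^{s+1}/m$ whenever $N_*>1$. Also $N_*\le m^{1/(2s+1)}\le\min(L^{1/\beta},\epsilon^{-1/s})$, which gives $u_\beta\ge L^{-s/\beta}$.

In both cases, then, $\epsilon^{-\beta/s}\le\ell^{-C_3\beta/s}\min(L,m)$. The term $N^{\beta-s}/\epsilon$ is at most $\epsilon^{-\beta/s}$ if $s\le\beta$, and at most $C\ell^{-C_3}L$ if $s>\beta$. For large $C_3$, conditions (a) and (b) hold and (5) gives $\mathbb E_z\psi_y^2\le n^{1/2}$. Lemma S.2 applies with $\zeta\le C|\mathcal G|n^{-1/4}$, which is at most $C\epsilon$ because $L>L_0$. The risk and regret are thus at most $C\ell\epsilon\le C\ell^{C_3+1}\rho_\beta$. ∎

### S.4 Least favorable populations

**Lemma S.4.** *For each integer $d\ge1$ there are probability measures $\lambda_0,\lambda_1$ on $\{0,\dots,100d^2\}$ with the same first $d$ moments, $\lambda_0\{0\}\ge30/31$ and $\lambda_1\{0\}=0$.*

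*Proof.* Use the nodes $x_0=1$ and $x_i=100i^2$ for $1\le i\le d$. Lagrange interpolation gives $p(0)=\sum_ia_ip(x_i)$ for polynomials of degree at most $d$. Here $a_0>0$, and for $i\ge1$,
$$|a_i|=\frac1{100i^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{99i^2}.$$
So $\sum_{i\ge1}|a_i|\le1/30$. The measures $\delta_0+\sum a_i^-\delta_{x_i}$ and $\sum a_i^+\delta_{x_i}$, where $\delta_x$ now denotes a point mass, have the same total mass. Normalize them. ∎

**Lemma S.5.** *For integers $k\ge1$ and $N\ge2$, there are $\Delta\in[c/(k\log^2N),1]$ and probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments, such that*
$$\nu_0(0,1]\le1/(100N),\qquad\nu_1[\Delta,1]\ge0.95.\tag{11}$$

*Proof.* Apply Lemma S.4 with $d'=\lceil\log_2(800N)\rceil$, and put $\Delta=1/(100d'^2k)$. Let $\nu_1'$ and $\nu_0'$ be the images of $\lambda_0$ and $\lambda_1$, respectively, under $x\mapsto(1-x)\Delta$. They are supported in $[-1/k,1/k]$ and share $d'$ moments. Also $\nu'_0(0,1]=0$ and $\nu'_1\{\Delta\}\ge30/31$.

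Let $p$ have degree at most $k$, with $|p|\le1$ on $[-1,1]$. By (2), $|p|\le e^2$ on the circle of radius $2/k$. By Cauchy's estimates, its Taylor remainder after degree $d'$ is at most $e^22^{-d'}$ on $[-1/k,1/k]$. Hence $|\int p\,d(\nu_1'-\nu_0')|\le15\cdot2^{-d'}$.

By the Hahn–Banach and Riesz theorems, some signed measure $\varrho$ on $[-1,1]$ with $\|\varrho\|\le15\cdot2^{-d'}$ agrees with $\nu_1'-\nu_0'$ on all polynomials of degree at most $k$. Its total mass is zero, so $\varrho^+$ and $\varrho^-$ have equal mass, at most $1/(100N)$. Normalize $\nu_0'+\varrho^+$ and $\nu_1'+\varrho^-$. ∎

We now build two populations $P_0,P_1$ from integers $N,d$ and any $\nu_0,\nu_1,\Delta$ satisfying (11). Under $P_b$, draw $x\in\{0,1\}^N$ from a law $\mu_b$, and then draw $\theta_i\sim\nu_{x_i}$ independently. We choose $\mu_0,\mu_1$ to have the same marginals on every set of $d$ coordinates, together with a function $G$ such that
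$$P_0\{G(\theta)\le0\}\ge0.9,\qquad P_1\{G(\theta)\ge\Delta\}\ge0.9.\tag{12}$$

*Case $\beta=1/2$, with $100d^2\le N$.* Under $\mu_b$, draw the number of ones from $\lambda_b$ and place them uniformly at random. Given that number, the mean of $\prod_{i\in S}x_i$ is a polynomial in it of degree $|S|$. So the $d$-coordinate marginals agree. Take $G(\theta)=\max_i\theta_i$. Then (12) follows from Lemma S.4 and (11).

*Case $\beta=1$, with $2\le d\le N/100$.* Let $\mu_1$ be uniform. By Carathéodory's theorem, some $\mu_0$ with the same $d$-coordinate marginals has at most $\sum_{j\le d}\binom Nj\le(100e)^{N/100}$ support points. Let $\mathcal X$ consist of those with at least $N/4$ zeros, and put
$$G(\theta)=\min_{x\in\mathcal X}\ \max_{i:\,x_i=0}\theta_i.$$
Chebyshev's inequality gives $\mu_0(\mathcal X)\ge1-4/N$, which with (11) proves the first half of (12). Under $P_1$ the $\theta_i$ are independent, and each is below $\Delta$ with probability at most $0.525$. Hence $P_1(G<\Delta)\le(100e)^{N/100}\,0.525^{N/4}\le e^{-N/10}$, which proves the second half.

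In either case, let $D(y)=(\mathbb E_1-\mathbb E_0)\max(y,G)$. By (12),
$$D(0)-D(\Delta)=\int_0^\Delta\{P_1(G>y)-P_0(G>y)\}\,dy\ge0.8\Delta.$$
Choose $y_0\in\{0,\Delta\}$ with $|D(y_0)|\ge0.4\Delta$.

Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le\chi(1/2)=1$. Let $\chi_1,\dots,\chi_N$ be rescaled copies on the $N$ equal subintervals of $[0,1/2]$, with centers $t_i$. Let $\chi_+$ and $\chi_-$ be copies on $[1/2,3/4]$ and $[3/4,1]$. For a small constant $u_0\le1$, draw $U$ uniformly from $[u_0,2u_0]$, independently of $\theta$, and put
$$\alpha=u_0N^{-s},\qquad Z^\circ=\alpha\Big(\sum_i\theta_i\chi_i+y_0\chi_+\Big).$$
For the peak take $Z=Z^\circ+U$, and for the range take $Z=Z^\circ-U\chi_-$. For $\beta=1$, take $Z=Z^\circ+U$ and the feature $g(z)=\max[z(5/8),G\{z(t_1),\dots,z(t_N)\}]$.

If $u_0$ is small in terms of $s$ and $B$, then $Z\in\mathcal H$. In all three cases,
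$$g(Z)=U+\alpha\max\{y_0,G(\theta)\}.$$
In particular, (A4) holds whenever $B'\ge1/u_0$.

**Lemma S.6.** *If the laws of $O$ under $P_0$ and $P_1$ are within $1/(8n)$ in total variation, then $\mathcal E_g$ and $\mathcal R_g$ are at least $c\alpha\Delta$.*

*Proof.* For $\mathcal E_g$, set the outcomes to zero. The two means differ by at least $0.4\alpha\Delta$, and the two laws of the sample are within $1/8$. Le Cam's two-point bound applies.

For $\mathcal R_g$, give each subject a fair label $b\in\{0,1\}$ and draw $Z$ from $P_b$. Consider the two models $Y^*(a)=\pm a(2b-1)$. Their laws of $\{O,Y^*(-1),Y^*(1)\}$ are within $1/(8n)$, so their laws of the sample are within $1/8$. Every regime has opposite values in the two models. The regime $\pi_{2u_0,1}$ has absolute value
$$|P_1\{g(Z)>2u_0\}-P_0\{g(Z)>2u_0\}|=\alpha|D(y_0)|/u_0.$$
The two regrets of any regime therefore sum to at least $0.8\alpha\Delta/u_0$. Apply Le Cam's bound again. ∎

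To bound the total variation, reveal $U$ and replace $m$ by a Poisson number of visits with mean $2m$. The distance is nondecreasing in the number of visits, and this number is at least $m$ with probability at least $1/2$. So the original total variation is at most the $L^1$ distance $\mathsf D$ between the Poissonized laws. The same bound holds for any fixed value of $U$.

After the term in $U$ is subtracted, visits in $[1/2,1]$ carry no information, and the $N$ subintervals are independent given $x$. Let $Q_b$ be the law of the data in one subinterval when $\theta_i\sim\nu_b$. Expanding $\bigotimes_i\{Q_0+x_i(Q_1-Q_0)\}$ gives
$$\mathsf D=\Big\|\sum_{|S|>d}a_S\bigotimes_{i\in S}(Q_1-Q_0)\bigotimes_{i\notin S}Q_0\Big\|_1,\qquad a_S=(\mathbb E_1-\mathbb E_0)\prod_{i\in S}x_i.\tag{13}$$

In one subinterval, take likelihood ratios relative to $\theta_i=0$. The inner product of the ratios for $\theta$ and $\theta'$ is $\Phi(\theta\theta')$, where
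$$\Phi(u)=\exp\Big\{2m\int(e^{u\alpha^2\chi_i^2}-1)\,dt\Big\}.$$
The Taylor coefficients $\Phi_j$ of this function are nonnegative, and
$$\Phi(1)\le\Phi(e^2)\le\exp(CmN^{-2s-1}).\tag{14}$$

### S.5 Proofs of the lower bounds

*The term $n^{-1/2}$.* It suffices to treat the peak and the range. For $\mathcal E_g$, let $Z=u_0\chi_+$ with probability $1/2\pm cn^{-1/2}$, and $Z=0$ otherwise. For $\mathcal R_g$, use any population above, and let $Y^*(a)$ be $a$ times an independent random sign with mean $\pm cn^{-1/2}$. In both cases the Kullback–Leibler divergence between the two samples is bounded, and Le Cam's bound gives $cn^{-1/2}$.

*The term $m^{-s/\beta}$, and the lower bounds in Theorem 3.5.* Take $\theta=x$, so that (11) holds with $\Delta=1$. Take $d=m$ and $N=100m^{1/\beta}$. Any $m$ values of $Z$ involve at most $m$ coordinates of $x$, so $O$ has the same law under $P_0$ and $P_1$. Thus $w_g$, $\mathcal E_g$ and $\mathcal R_g$ are at least $c\alpha\ge cm^{-s/\beta}$.

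*The remaining term in Theorem 3.4.* Let $\rho=\min\{m^{-s/(2s+1)},u_\beta\}$. We may assume that $\rho\ge m^{-s/\beta}$. If $L\le L_0$, put $N_*=m^{1/(2s+1)}$. If $L>L_0$, put $N_*=L^{1/\beta}$ when $s\le\beta$, and use (10) when $s>\beta$. In every case, substitution shows that
$$\rho=N_*^{-s}/k_*,\qquad k_*=\max\{1,\ mN_*^{-2s-1},\ LN_*^{-\beta}\}.$$
In particular $N_*\le m^2$.

Take $N=\lceil200N_*\rceil$ and the largest $d$ allowed in Section S.4, so that $d+1\ge N_*^\beta$. Use Lemma S.5 with $k=\lceil C_4\ell k_*\rceil$. By the Cauchy–Schwarz inequality and moment matching,
$$\|Q_1-Q_0\|_1^2\le\sum_{j>k}\Phi_j\Big\{\int\theta^j\,d(\nu_1-\nu_0)\Big\}^2\le4e^{-2k}\Phi(e^2).$$
For large $C_4$, (14) gives $N\|Q_1-Q_0\|_1\le e^{-k/2}\le1/2$. Since $|a_S|\le1$ and $k(d+1)\ge C_4L$, equation (13) yields
$$\mathsf D\le\sum_{j>d}e^{-kj/2}\le2e^{-k(d+1)/2}\le1/(8n).$$
Lemma S.6 gives the lower bound $c\alpha\Delta\ge c\rho/\ell^3$. This completes the proof of Theorem 3.4. ∎

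*The lower bounds in Theorem 3.1.* Choose $\gamma'>0$ with $3\gamma+\gamma'<1/(2s+1)$. Take $\theta=x$, $y_0=0$, $d=\lceil7L\rceil$ and $N=\lceil C_5(m/\ell)^{1/(2s+1)}\rceil$. By (14), $\Phi(1)\le m^{\gamma'}$ if $C_5$ is large. For large $m$ we also have $100d^2\le N$.

Here $Q_0$ is the law at $\theta_i=0$. The terms of (13) have orthogonal densities with respect to $Q_0^{\otimes N}$, with squared norms $a_S^2\{\Phi(1)-1\}^{|S|}$. Since $x$ has at most $100d^2$ ones, $|a_S|\le(100d^2/N)^{|S|}$. For large $m$, therefore,
$$\mathsf D^2\le\sum_{j>d}\binom Nj\Big(\frac{100d^2}N\Big)^{2j}m^{\gamma'j}\le\sum_{j>d}\Big(\frac{10^4e\,d^3m^{\gamma'}}N\Big)^j\le e^{-d}\le(8n)^{-2}.$$
Lemma S.6 bounds $\mathcal E_g$ and $\mathcal R_g$ below by $c\alpha\asymp(\ell/m)^{s/(2s+1)}$. For bounded $m$, the pair used for the term $m^{-2s}$ gives the same conclusion.

For $\mathcal C_g$, use the same pairs with $U$ fixed at $u_0$ and zero outcomes. Then $g(Z)\in[u_0,u_0+\alpha]$, and we may clip any estimator to this interval. The sample and the new record together have laws within $1/4$ of each other. The two expectations of the estimator thus differ by at most $\alpha/4$, while those of its target differ by at least $0.8\alpha$. One of the two risks is at least $\alpha/4$. ∎

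*Proof of Corollary 3.2.* Sufficiency follows from the plug-in bound. Conversely, a risk of order $n^{-1/2}$ forces $m^{-2s}=O(n^{-1/2})$. Then $m\to\infty$ and $\log n=O(\log m)$, so Theorem 3.1 applies and gives $(\ell/m)^{s/(2s+1)}=O(n^{-1/2})$. ∎

### S.6 Proof of the upper bounds in Theorem 3.5

Suppose that $P$ and $P'$ give $O$ the same law. The Gaussian characteristic function has no zeros, so $\{Z(t_1),\dots,Z(t_m)\}$ has the same law under both for almost every choice of times. By continuity this holds for every choice. Hence bounded functions of at most $m$ values of $Z$ have equal means under $P$ and $P'$.

For a general feature, interpolate $z$ on $\lfloor m/(r+1)\rfloor$ equal intervals. Applying $g$ to the interpolant gives such a function, within $Cm^{-s}$ of $g(z)$. Thus $w_g(m)\le Cm^{-s}$.

For the peak, put $M_I(z)=\sup_I\Pi_Iz-C_1|I|^s$. By (1),
$$\sup_Iz-2C_1|I|^s\le M_I(z)\le\sup_Iz.$$
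With $J=\lceil2\log_2m\rceil$, define
$$p_z(y)=\frac14\sum_{j=0}^J2^{-(J-j)/2}\,2^{-j}\,\#\{I\text{ of level }j:M_I(z)>y\}\in[0,1].$$
If $y\ge\sup z$, then $p_z(y)=0$. If $x=\sup z-y$ exceeds $2C_12^{-js}$, then $p_z(y)\ge2^{-J}2^{(J-j)/2}/4$. Taking the least such $j\ge0$ gives
$$m^2p_z(y)\ge c(xm^{2s})^{1/(2s)}\qquad\text{for }2C_12^{-Js}<x\le2B.$$

Let $q=\lceil4s\rceil$ and $b=1+\lfloor m/\{q(r+1)\}\rfloor$, and define a polynomial $R$ by $R\{\sin^2(u/2)\}=f_b(u)^q$. It has degree at most $m/(r+1)$, and $R(0)=1$. By (3), $0\le R(p)\le\min\{1,(b^2p)^{-q}\}$ on $[0,1]$.

Each indicator in $p_z(y)$ involves $r+1$ values of $z$. So $R\{p_z(y)\}$ is a finite linear combination of bounded functions of at most $m$ values. The functional
$$F(z)=B-\int_{-B}^BR\{p_z(y)\}\,dy$$
therefore has the same mean under $P$ and $P'$. Finally,
$$0\le\sup z-F(z)=\int_{-B}^{\sup z}R\{p_z(y)\}\,dy\le\int_0^\infty\min\{1,C(xm^{2s})^{-2}\}\,dx\le Cm^{-2s}.$$
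This proves the bound for the peak. The range is the peak of $z$ plus the peak of $-z$, so the same bound holds for it. ∎
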